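# Price Levels and Spare Capacity in a Congestion Control Game on General Topology Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the congestion control game of Alpcan and Başar with $M/M/1$ link prices, logarithmic utilities and fixed routes. We ask whether a network-wide price level that leaves a required spare capacity on every link can be raised without losing that capacity. The answer is governed by the largest number $h$ of links on a route. If $h\le2$, the worst link delay never increases with the price level. If $h\ge3$, raising the level by a factor of at least $h$ is always harmless, and a raise by any smaller factor can be harmful. For $h\ge3$ we also determine the uniform closure of the set of worst-delay curves on every price interval whose endpoints have ratio at most $h$. For fixed $h\ge3$ and $1<\gamma<\sqrt h$, the largest number of times the worst delay can climb from a given value to $\gamma$ times that value, in a network with $L$ links, is $\Theta(\sqrt L)$. Finally, a closed formula approximates the least adequate price level within a factor $h$. For each fixed $h\ge3$, with binary input and an exact capacity requirement, achieving any smaller constant factor is NP-hard.

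## 1 Introduction

Pricing lets a network steer the flow rates of its users without knowing their preferences [2]. In the framework of Alpcan and Başar [1], each user pays the sum of the link prices on its route, and the resulting game has a unique Nash equilibrium (NE). Their scheme for ad hoc networks charges $\kappa$ times the $M/M/1$ delay at each link. One of its purposes is to keep some capacity free for re-routing, and the constant $\kappa$ is the designer's only means of adjusting how much. In the simulations of [1], rates and link loads fall as $\kappa$ grows. This suggests a simple procedure: raise $\kappa$ until every link has enough spare capacity, and regard all higher values as safe. We ask whether this is justified on a general topology.

Several studies treat the dependence of network equilibria on a parameter. Ref. [3] shows that adding capacity can lower the total throughput under end-to-end control. Ref. [4] gives conditions under which equilibrium loads in nonatomic congestion games increase with demand. Ref. [5] searches for the least price that meets an emission budget in a traffic network, using the monotonicity of an aggregate quantity when emission rates do not depend on the flow. In the game of [1], the *sum* of the link delays is likewise nonincreasing in $\kappa$, by a classical property of barrier functions [6]. This does not settle what happens on the most congested link.

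The closest techniques come from optimization. Ref. [7] shows that slacks on the central path of a linear program are monotone up to a factor equal to the number of inequalities, and square-root bounds on the speed of that path go back to [8]. Refs. [9, 10] repeat redundant inequalities of a Klee–Minty cube to produce a nearly matching number of sharp turns. Ref. [11] proves that bilevel linear programming is NP-hard with one upper-level variable, by letting a scalar enumerate truth assignments in a program with hierarchically weighted costs. We borrow the repetition device from [9, 10], and the enumeration and weighting devices from [11]. Encoding circuits by linear constraints goes back to [12]. Those constructions may use signed coefficients and hard constraints. Here the matrix is a routing matrix with short routes, and every auxiliary link has a delay that reacts to $\kappa$ and must itself meet the requirement.

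To our knowledge, the response of the worst link delay to the price level has not been determined. We show that it is monotone for routes of at most two links. From three links on, over price ranges of ratio at most the route length, it is arbitrary up to one inequality, in the spirit of the characterization of excess demand in [13]. We then find the order of the number of large oscillations, and the exact approximation threshold for choosing $\kappa$. The model is given in the next section, and Section 3 contains bounds that hold on all networks. Section 4 develops a construction, which is used in Section 5 to identify the attainable delay curves. Section 6 treats the selection of the price level, and Section 7 concludes the paper.

## 2 The Model

A network is a directed graph with $L$ links of capacities $C_l>0$, shared by a finite nonempty set of users. User $i$ sends flow $x_i\ge0$ along a fixed simple path $R_i$. The network is *$h$-hop* if every route has at most $h$ links. With $\mathbf A$ the link–user routing matrix, the vector of *spare capacities* is $\mathbf s=\mathbf C-\mathbf A\mathbf x$, and it must be positive. As in Section 6.2 of [1], user $i$ minimizes

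$$J_i(\mathbf x)=\sum_{l\in R_i}\frac{\kappa}{s_l}-u_i\log(1+x_i),\tag{2.1}$$

where $u_i>0$ is its preference parameter and $\kappa>0$ is the *price level*. Since $\kappa$ will vary, we allow users to be idle at equilibrium.

The first-order conditions of the users are those of minimizing the strictly convex function

$$\Phi(\mathbf x)=\sum_l\frac{\kappa}{s_l}-\sum_i u_i\log(1+x_i).\tag{2.2}$$

Hence, as in [1], the NE is the unique minimizer of $\Phi$, and it is continuous in $\kappa$. It is characterized by

$$\lambda_l=\frac{\kappa}{s_l^2},\qquad q_i=\sum_{l\in R_i}\lambda_l,\qquad x_i=\Big(\frac{u_i}{q_i}-1\Big)^+.\tag{2.3}$$

We refer to the marginal quantities $\lambda_l$ and $q_i$ simply as the *prices* of link $l$ and of route $i$. The worst link delay and the highest link price at the NE are

$$W(\kappa)=\max_l\frac1{s_l},\qquad \Lambda(\kappa)=\max_l\lambda_l=\kappa W(\kappa)^2.$$

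Given a requirement $0<\sigma\le\min_lC_l$, we call $\kappa$ *safe* if $W(\kappa)\le1/\sigma$. By (2.3), very large levels are safe and very small ones are not. So there is a least safe level $\kappa^*>0$.

Some of the networks built below are disconnected. They can be made connected, without changing $W$, by adding unused links of large capacity.

## 3 Bounds on the Response of the Worst Link Delay

We first compare the equilibria at two price levels.

**Theorem 3.1.** *In an $h$-hop network, let $\kappa'=r\kappa$ with $r>1$. Then*

$$\frac1h\,\Lambda(\kappa)\le\Lambda(\kappa')\le\max\{h,r\}\,\Lambda(\kappa).\tag{3.1}$$

*In particular, $W(\kappa')\le W(\kappa)$ whenever $r\ge h$. If $h\le2$, then $W(\kappa')\le W(\kappa)$ for every $r>1$.*

*Proof.* Primes denote values at $\kappa'$. By (2.3), $x_i$ is a nonincreasing function of $q_i$.

Let $l$ attain $\Lambda'$. If $s_l'\ge s_l$, then $\Lambda'\le r\lambda_l\le r\Lambda$. Otherwise some user of $l$ has $x_i'>x_i$, and so $\Lambda'\le q_i'<q_i\le h\Lambda$.

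Now let $l$ attain $\Lambda$. If $s_l'\le s_l$, then $\Lambda'\ge\Lambda$. Otherwise some user of $l$ has $x_i'<x_i$, and so $\Lambda\le q_i<q_i'\le h\Lambda'$. This proves (3.1).

Finally let $h\le2$, and let $l$ attain $\Delta=\max_k|\lambda_k'-\lambda_k|$. We may assume $\Delta>0$. Each user of $l$ crosses at most one other link. If $\lambda_l'=\lambda_l-\Delta$, all these users have $q_i'\le q_i$. Then $s_l'\le s_l$, and hence $\lambda_l'>\lambda_l$, a contradiction. Thus $\lambda_l'=\lambda_l+\Delta$, all users of $l$ have $q_i'\ge q_i$, and $s_l'\ge s_l$. It follows that $\Delta\le(r-1)\lambda_l$. Therefore $\Lambda'\le\Lambda+\Delta\le r\Lambda$, which is the claim. □

The next bound limits the speed of the response, whatever the capacities and preferences. It is the counterpart in this model of the usual path-following estimate [8].

**Theorem 3.2.** *In a network with $L$ links, for all $\kappa<\kappa'$,*

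$$-\frac{\sqrt L+1}{4}\le\frac{\log W(\kappa')-\log W(\kappa)}{\log\kappa'-\log\kappa}\le\frac{\sqrt L-1}{4}.\tag{3.2}$$

*Proof.* By (2.3), the NE is a semialgebraic function of $\kappa$. Outside a finite set of levels it is therefore differentiable, and $W$ coincides locally with the delay of one link. Let a dot denote $d/d\log\kappa$, and put $\eta_l=\dot s_l/s_l$. Since $\dot q_i\dot x_i\le0$,

$$0\le-\sum_i\dot q_i\dot x_i=\sum_l\dot\lambda_l\dot s_l=\sum_l\frac{\kappa}{s_l}\,\eta_l(1-2\eta_l).$$

Completing the square gives

$$\sum_l\frac{(\eta_l-1/4)^2}{s_l}\le\frac1{16}\sum_l\frac1{s_l}\le\frac{LW}{16}.$$

At a link with $1/s_l=W$ we obtain $|\eta_l-1/4|\le\sqrt L/4$. Integrating $\dot W/W=-\eta_l$ gives (3.2). □

**Remark 3.3.** Monotonicity already fails at an inner NE of a small 3-hop tree. Take a path of three links with capacities $46,10,46$, used by user $0$ with $u_0=30$. Attach four links of capacity $10$ at each end. Give each of these eight links a user with $u_i=20$, whose route consists of that link and the adjacent link of capacity $46$. At $\kappa=1$ all rates equal $9$ and all spare capacities equal $1$. With $x_1$ the common rate of the eight short users, differentiation of (2.3) gives

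$$\dot x_0=-\tfrac{10}{3}(3+6\dot x_0+16\dot x_1),\qquad \dot x_1=-5(2+2\dot x_0+10\dot x_1).$$

Hence $\dot x_0=70/1613>0$, and the load on the middle link rises. For $\sigma=1$, the level $1$ is safe and slightly higher levels are not.

## 4 Construction of Networks with Prescribed Prices

Throughout this section $h\ge3$, and $I\subset(0,\infty)$ is a compact interval of price levels. We first pass to linear utilities. We then make the link prices solve a convex program, and finally choose that program so that it evaluates a circuit.

### 4.1 Linear Utilities

A *linear network* is one in which the utilities in (2.2) are replaced by $u_ix_i$. Its equilibrium spare capacities are unique, since $\sum_l1/s_l$ is strictly convex in $\mathbf s$. The last condition in (2.3) becomes

$$x_i\ge0,\qquad q_i\ge u_i,\qquad x_i(q_i-u_i)=0.\tag{4.1}$$

Two rescalings are available in a linear network. Multiplying $\mathbf u$ and $\kappa$ by a common factor leaves $\mathbf s$ unchanged. Replacing $(\mathbf C,\mathbf u)$ by $(c\mathbf C,\mathbf u/c^2)$ multiplies $\mathbf s$ by $c$.

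**Lemma 4.1.** *Let $\mathbf s$ be the equilibrium spare capacities of a linear network, and let $\mathbf s^N$ be those obtained with the utilities $u_iN\log(1+x_i/N)$, where $N$ is a positive integer. With $\bar C=\max_lC_l$,*

$$\|\mathbf s^N-\mathbf s\|_2^2\le\frac{\bar C^5\sum_iu_i}{2N\kappa}.\tag{4.2}$$

*The game (2.1) with $N$ copies of each user has spare capacities $\mathbf s^N$. The game (2.1) with one copy of each user and data $(\mathbf C/N,N^2\mathbf u)$ has spare capacities $\mathbf s^N/N$.*

*Proof.* Let $\Phi^\infty$ and $\Phi^N$ be the two objectives, with minimizers $\mathbf x$ and $\mathbf x^N$. Since $0\le x-N\log(1+x/N)\le x^2/(2N)$,

$$\Phi^\infty(\mathbf x^N)\le\Phi^N(\mathbf x^N)\le\Phi^N(\mathbf x)\le\Phi^\infty(\mathbf x)+\frac{\bar C^2\sum_iu_i}{2N}.$$

The second derivative of $\kappa/s$ is at least $2\kappa/\bar C^3$ on $(0,\bar C]$. Optimality of $\mathbf x$ therefore gives $\Phi^\infty(\mathbf x^N)-\Phi^\infty(\mathbf x)\ge\kappa\|\mathbf s^N-\mathbf s\|_2^2/\bar C^3$, and (4.2) follows.

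The second assertion holds because identical users have equal rates at the unique NE. For the third, substituting $\mathbf x/N$ for the rates turns (2.2) into $N\Phi^N(\mathbf x)$. □

### 4.2 Realization of Convex Programs

Consider variables $z_0,\dots,z_n\in[-1,1]$, and call $+z_j$ and $-z_j$ *literals*. A *program* has finitely many constraints, each stating that a sum of one, two or three literals is at least a constant. Repeated literals are allowed. Its objective is

$$F_\kappa(\mathbf z)=\sum_{j=0}^nb_jz_j-2K\sqrt{\kappa(1+z_0)}+E_\kappa(\mathbf z),\tag{4.3}$$

where, with $\omega(z)=\sqrt{1+z}+\sqrt{1-z}$,

$$E_\kappa(\mathbf z)=-2\sqrt\kappa\,\Big[d\sum_{j=0}^n\omega(z_j)+\chi\sqrt{h+1+(h-1)z_n}\Big].$$

Here the $b_j$ are real, $K$ is a positive integer, and $\chi\in\{0,1\}$. The integer $d$ exceeds by at least $h+1$ the number of occurrences of each literal in the constraints. The function $E_\kappa$, and hence $F_\kappa$, is strictly convex.

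**Lemma 4.2.** *Suppose that for all $\kappa\in I$ the minimizer $\mathbf z^*(\kappa)$ of a program lies in $[-a,a]^{n+1}$, where $a<1$. Then there is a linear $h$-hop network with $O(K+d(n+1))$ links whose equilibrium link prices, for all $\kappa\in I$, are as follows:*

1. *each literal $\pm z_j$ has links of price $1\pm z_j^*(\kappa)$;*
2. *if $\chi=1$, one output link has price $h+1+(h-1)z_n^*(\kappa)$;*
3. *all other links have price $1$.*

*For rational data, the network can be computed in time polynomial in their bit length and in $n,d,K$.*

*Proof.* For each literal $\zeta$ take $d$ links, called $\zeta$-links, and designate one of them as the *hub* of $\zeta$. Add $K$ further $(+z_0)$-links and, if $\chi=1$, the output link. Initially these links share no nodes. We add users in three ways.

- For each constraint, join one fresh non-hub link for each of its literals into a path. Place on this path a *constraint user*, with $u_i$ equal to the constant plus the number of literals. If this value is not positive, the constraint is vacuous and is omitted.
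- If $\chi=1$, join the output link and $h-1$ fresh non-hub $(-z_n)$-links into a path, and place on it a user with $u_i=2h$.
- To *tie* a link $e$ to a link $e'$, add a new link $e''$ from the head of $e$ to the tail of $e'$. Place a user with $u_i=1$ on $e''$ alone, and a user with $u_i=3$ on the path $e,e'',e'$. Tie every non-hub $\zeta$-link to the hub of $-\zeta$, and tie the hub of each $+z_j$ to the hub of $-z_j$.

All routes are simple paths with at most $h$ links. Call the users of the last two kinds *structural*. A tie with $q_i=u_i$ for both its users forces $\lambda_{e''}=1$ and $\lambda_e+\lambda_{e'}=2$. Hence the equations $q_i=u_i$ of all structural users hold exactly when the link prices have the form 1–3 for some $\mathbf z$. For such prices, the inequalities $q_i\ge u_i$ of the constraint users are the constraints of the program.

Let $C_l^0=b_j$ on the hub of $+z_j$, and $C^0_l=0$ on all other links. On prices of the form 1–3, the function

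$$\sum_l\big(C_l^0\lambda_l-2\sqrt{\kappa\lambda_l}\big)$$

equals $F_\kappa(\mathbf z)$ plus a term independent of $\mathbf z$. Take the prices given by $\mathbf z^*(\kappa)$, and put $s_l=\sqrt{\kappa/\lambda_l}$. The minimizer is interior to the cube and all constraints are linear, so there are Lagrange multipliers $\boldsymbol\xi$ with

$$\mathbf C^0-\mathbf s=\mathbf A\boldsymbol\xi.\tag{4.4}$$

They satisfy $\xi_i\ge0$ and $\xi_i(q_i-u_i)=0$ for every constraint user.

By Carathéodory's theorem for cones, $\boldsymbol\xi$ can be chosen to be supported on linearly independent columns of $\mathbf A$. Cramer's rule then gives $|\xi_i|\le X$ for all $\kappa\in I$, where $X$ is an integer with

$$X\ge L!\,\Big(\max_j|b_j|+\sqrt{\max I/(1-a)}\Big).$$

Let $\mathbf e$ be the indicator vector of the structural users. Define the capacities $\mathbf C=\mathbf C^0+X\mathbf A\mathbf e$, which do not depend on $\kappa$, and the rates $\mathbf x=\boldsymbol\xi+X\mathbf e\ge0$. By (4.4), $\mathbf C=\mathbf A\mathbf x+\mathbf s>0$, and (4.1) holds. So $\mathbf x$ is an equilibrium with the stated prices. Finally, $X$ can be chosen with polynomial bit length. □

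We will use two features of this network. If $\chi=1$, the output link has price above $2$ and all other links have price below $2$, so that

$$\Lambda(\kappa)=h+1+(h-1)z_n^*(\kappa).\tag{4.5}$$

If $\chi=0$, each literal retains at least three fresh non-hub links, which can be joined into further routes.

### 4.3 Evaluation of Circuits

A *circuit* has an input $z_0=v\in V=[v_-,v_+]$, and computes $z_1,\dots,z_n$ in order. Each *gate* has one of the forms

$$z_j=\pm z_k\pm z_m+c,\qquad z_j=z_k/2,\qquad z_j=|z_k|,$$

with $k,m<j$. In the first form $k=m$ is allowed, and terms may be omitted. We write $\mathbf z(v)$ for the computed values; the output is $z_n(v)$. Multiplying the input and all constants $c$ by a positive number multiplies every value by that number.

If gate $k$ is affine, let $\alpha_{kj}$ be the modulus of the coefficient of $z_j$ on its right side. If gate $k$ takes an absolute value, let $\alpha_{kj}=2$ when its argument is $z_j$, and $\alpha_{kj}=0$ otherwise. Define *weights* backwards by

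$$\beta_j=1+\sum_{k>j}\alpha_{kj}\beta_k,\qquad j=n,\dots,0.\tag{4.6}$$

The $K$ extra links pull the input towards $\kappa-1$. The weight $\beta_0$ bounds how strongly the rest of the network can resist.

**Lemma 4.3.** *Suppose that a circuit has $\mathbf z(v)\in[-a,a]^{n+1}$ for all $v\in V$, where $a<1$. Impose the constraints $v_-\le z_0\le v_+$, the equation of each affine gate (as two inequalities), and $z_j\pm z_k\ge0$ for each gate $z_j=|z_k|$. Fix $\chi$ and an admissible $d$, and let $G$ bound all $|\partial E_\kappa/\partial z_j|$ on $I\times[-a,a]^{n+1}$. Put $b_0=K$, put $b_j=G\beta_j$ at absolute value gates, and put $b_j=0$ at affine gates.*

*Then for $\kappa\in I$ the minimizer of this program is $\mathbf z(v_\kappa)$, where $v_\kappa\in V$ is continuous in $\kappa$ and*

$$\begin{aligned}v_\kappa<v_+&\ \Longrightarrow\ \sqrt{\kappa/(1+v_\kappa)}\le1+G\beta_0/K,\\ v_\kappa>v_-&\ \Longrightarrow\ \sqrt{\kappa/(1+v_\kappa)}\ge1-G\beta_0/K.\end{aligned}\tag{4.7}$$

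*Proof.* Every constraint has at most three literals, a halving gate being written as $z_j+z_j-z_k=0$. Write $F_\kappa=D(z_0)+H(\mathbf z)$, where

$$D(v)=Kv-2K\sqrt{\kappa(1+v)},\qquad H(\mathbf z)=\sum_{j\ge1}b_jz_j+E_\kappa(\mathbf z).$$

Fix $v\in V$. Let $\ell_j(\mathbf z)$ be the right side of gate $j$ if that gate is affine. If the gate is $z_j=|z_k|$, let $\ell_j=\pm z_k$, with the sign chosen so that $\ell_j=z_j$ at $\mathbf z(v)$. Define backwards

$$\mu_j=\frac{\partial H}{\partial z_j}(\mathbf z(v))+\sum_{k>j}\mu_k\frac{\partial\ell_k}{\partial z_j}.\tag{4.8}$$

We claim that $0\le\mu_j\le2G\beta_j$ at absolute value gates, and $|\mu_j|\le G\beta_j$ at all other indices, including $0$. If this holds for all $k>j$, the $k$th term of the sum has modulus at most $G\alpha_{kj}\beta_k$. The sum and $\partial E_\kappa/\partial z_j$ together thus have modulus at most $G\beta_j$. The only remaining term is $G\beta_j$, present exactly at absolute value gates. This proves the claim.

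For every feasible $\mathbf z$, convexity of $H$ and (4.8) give

$$H(\mathbf z)-H(\mathbf z(v))\ge\mu_0(z_0-v)+\sum_{j\ge1}\mu_j\big(z_j-\ell_j(\mathbf z)\big)\ge-G\beta_0|z_0-v|.\tag{4.9}$$

Apply (4.9) to the unique minimizer $\mathbf z^*$, with $v=z_0^*$. It gives $F_\kappa(\mathbf z(v))\le F_\kappa(\mathbf z^*)$, so $\mathbf z^*=\mathbf z(v_\kappa)$ with $v_\kappa=z_0^*$. Continuity in $\kappa$ follows from uniqueness and compactness.

By (4.9) again, $v\mapsto H(\mathbf z(v))$ is $G\beta_0$-Lipschitz. Optimality therefore requires $D'(v_\kappa)\ge-G\beta_0$ if $v_\kappa<v_+$, and $D'(v_\kappa)\le G\beta_0$ if $v_\kappa>v_-$. These are the inequalities (4.7). □

## 5 Attainable Delay Curves and the Number of Relapses

We now show that, over a price range of ratio at most $h$, the bound (3.1) is the only restriction on $W$ that survives uniform approximation.

**Theorem 5.1.** *Let $h\ge3$ and $I=[\kappa_-,\kappa_+]$ with $0<\kappa_-<\kappa_+$, and let $f:I\to(0,\infty)$ be continuous. If*

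$$\max_{\kappa\in I}\kappa f(\kappa)^2\le h\,\min_{\kappa\in I}\kappa f(\kappa)^2,\tag{5.1}$$

*then $f$ is a uniform limit on $I$ of worst-delay curves $W$ of $h$-hop games (2.1). If $\kappa_+\le h\kappa_-$, condition (5.1) is also necessary.*

*Proof.* Necessity follows from (3.1), since $r\le h$ on $I$ and (5.1) is preserved under uniform limits.

For sufficiency, Lemma 4.1 allows us to use linear networks. Let $g(\kappa)=\kappa f(\kappa)^2$. After adding a small constant to $g$, we may assume that (5.1) is strict. By the two rescalings of Section 4.1, we may further assume $I\subset(0,1]$ and $2<g<2h$. Put $V=I-1$ and

$$\varphi(v)=\frac{g(1+v)-h-1}{h-1}\in(-1,1).$$

Circuits compute every function $c_0+c_1v+\sum_{k\ge2}c_k|v-t_k|$ with finitely many dyadic rational coefficients and breakpoints. These functions are dense in $C(V)$. Choose one that is close to $\varphi$ and has modulus less than $1$.

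To bring the intermediate values into $(-1,1)$, halve the input $p$ times, evaluate the circuit with its constants multiplied by $2^{-p}$, and double the result $p$ times. The output is unchanged. For large $p$, all values have modulus at most some $a<1$.

Apply Lemmas 4.3 and 4.2 with $\chi=1$. The numbers $G$ and $\beta_0$ do not depend on $K$. If $v_\kappa<\kappa-1$, the first line of (4.7) applies, and if $v_\kappa>\kappa-1$, the second does. Hence $v_\kappa\to\kappa-1$ uniformly on $I$ as $K\to\infty$. By (4.5), $\Lambda$ can thus be brought arbitrarily close to $g$, and so $W$ to $f$. □

If $I$ has rational endpoints, all choices in this proof can be made rational. The following consequence shows that the factor $h$ in Theorem 3.1 cannot be lowered.

**Corollary 5.2.** *Let $h\ge3$, $\sigma>0$ and $0<\delta,\varepsilon<1/2$. There is an $h$-hop network with rational data such that $W(1)<1/\sigma$, while $W>1/\sigma$ on all of $[1+\delta,h-\varepsilon]$. It may be taken to be either a game (2.1) or a linear network.*

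*Proof.* We may decrease $\varepsilon$ to make it rational. On $I=[1,h-\varepsilon]$, let $\sigma^2\kappa f(\kappa)^2$ rise linearly from $1-\varepsilon/(2h)$ at $\kappa=1$ to $h-\varepsilon/2$ at $\kappa=1+\delta$, and stay constant afterwards. Then $f$ satisfies (5.1) and both strict inequalities. The proof of Theorem 5.1 approximates it by networks of either kind. □

The networks of Theorem 5.1 may be large, and we next determine how much oscillation $L$ links permit. For $\gamma>1$, say that a network has $\nu$ *relapses of size $\gamma$* if there are $w>0$ and levels $\kappa_1<\kappa_1'<\dots<\kappa_\nu<\kappa_\nu'$ with

$$W(\kappa_j)\le w,\qquad W(\kappa_j')\ge\gamma w\qquad(1\le j\le\nu).$$

**Theorem 5.3.** *If $h\le2$ or $\gamma\ge\sqrt h$, no $h$-hop game (2.1) has a relapse of size $\gamma$. For fixed $h\ge3$ and $1<\gamma<\sqrt h$, the largest number of such relapses in an $h$-hop game with at most $L$ links is $\Theta(\sqrt L)$ as $L\to\infty$.*

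*Proof.* The first assertion follows from Theorem 3.1. That theorem also gives $\kappa_\nu'<h\kappa_1$. By Theorem 3.2, $4\log\gamma\le(\sqrt L-1)\log(\kappa_j'/\kappa_j)$ for each $j$. Summation yields

$$\nu\le\frac{(\sqrt L-1)\log h}{4\log\gamma}.$$

For the lower bound, use $\gamma^2<h$ to choose $a,\delta\in(0,1)$ with

$$\frac{h+1+(h-1)a}{1+\delta}>\gamma^2\,\frac{h+1-(h-1)a}{1-\delta}.\tag{5.2}$$

Fix $p$ with $\rho:=2^{-p}a<\delta$, and put $I=[1-\delta,1+\delta]$ and $V=[-\rho,\rho]$. Take the circuit that doubles its input $p$ times and then applies the map $z\mapsto2|z|-a$ a total of $m$ times. All its values lie in $[-a,a]$. At $2^m+1$ equally spaced points of $V$, its output is $a,-a,a,\dots,a$.

Each literal occurs a bounded number of times, so $d$ and $G$ can be chosen independently of $m$, with $\chi=1$. By (4.6), passing backwards through one application of the map changes a weight $\beta$ into $4\beta+3$. Hence $\beta_0=O(4^m)$.

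Since $\rho<\delta$, there is a $K=O(4^m)$ for which (4.7) forces $v_{1-\delta}=-\rho$ and $v_{1+\delta}=\rho$. By continuity, $v_\kappa$ reaches the $2^m+1$ points for the first time in increasing order. By (4.5) and (5.2), the linear network of Lemma 4.2 has $2^{m-1}$ relapses of some size greater than $\gamma$. It has $O(4^m)$ links. Lemma 4.1 gives a game (2.1) on the same links with $2^{m-1}$ relapses of size $\gamma$. □

## 6 Selection of the Price Level

### 6.1 A Formula and Two Search Procedures

A designer who knows the preferences can ask what level each link would need if it were the only priced link. Let $u_{l,1}\ge u_{l,2}\ge\cdots$ be the preference parameters of the users of link $l$, and define

$$\bar\kappa=\sigma^2\max_{l,\,k\ge1}\frac{u_{l,1}+\dots+u_{l,k}}{C_l-\sigma+k},\tag{6.1}$$

where $k$ runs up to the number of users of $l$.

**Proposition 6.1.** *In an $h$-hop game (2.1), the level $\bar\kappa$ is safe, and $\kappa^*\le\bar\kappa\le h\kappa^*$.*

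*Proof.* The number $\bar\kappa$ is the least $\kappa$ such that

$$\sum_{i:\,l\in R_i}\big(u_i\sigma^2/\kappa-1\big)^+\le C_l-\sigma\quad\text{for all }l.\tag{6.2}$$

Suppose $s_l<\sigma$ at level $\bar\kappa$. Then every user of $l$ has $q_i>\bar\kappa/\sigma^2$. By (2.3) and (6.2), the load on $l$ is at most $C_l-\sigma$, a contradiction.

At level $\kappa^*$, all route prices are at most $h\kappa^*/\sigma^2$, and all loads are at most $C_l-\sigma$. By (2.3), the number $h\kappa^*$ satisfies (6.2). □

If $h\le2$, Theorem 3.1 shows that bisection on $[\bar\kappa/h,\bar\kappa]$ converges to $\kappa^*$.

For general $h$, a short search succeeds if the requirement may be relaxed to $\sigma/(1+\varepsilon)$, with $0<\varepsilon\le1$. Start at $\bar\kappa/h$, and increase $\log\kappa$ in steps of $4\log(1+\varepsilon)/(\sqrt L+1)$. By (3.2), the last such level not exceeding $\kappa^*$ meets the relaxed requirement. Hence $O(1+\varepsilon^{-1}\sqrt L\log h)$ evaluations of $W$ find a level $\kappa\le\kappa^*$ with $W(\kappa)\le(1+\varepsilon)/\sigma$.

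### 6.2 Optimality of the Factor $h$

Formula (6.1) ignores all interaction between links. Nevertheless, when the requirement is exact, no polynomial-time algorithm guarantees a smaller constant factor unless P = NP.

**Theorem 6.2.** *Fix $h\ge3$ and $0<\varepsilon<1/2$. Given an $h$-hop game (2.1) and a requirement $\sigma\le\min_lC_l$, with rational data written in binary, it is NP-hard to distinguish $\kappa^*\le1+\varepsilon$ from $\kappa^*\ge h-\varepsilon$.*

*Proof.* We reduce from 3-SAT. Put $\sigma=3/4$ and write $\kappa=1+t$. We build three linear networks. The first supplies a reference price, the second makes a long interval of levels unsafe, and the third runs through all truth assignments in a very short interval around $\kappa=1$. Three additional users then compare their prices.

*Step 1: the reference network.* Take the program with variables $z_0,z_1$, the constraint $z_1=2z_0$, and

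$$\chi=0,\qquad d=h+3,\qquad K=80d,\qquad (b_0,b_1)=(K,0).$$

Since $\omega'(z)=-z/2+O(z^3)$,

$$\frac{\partial}{\partial v}F_{1+t}(v,2v)=\frac K2(v-t)+5dv+O(v^2+t^2).$$

By the implicit function theorem and convexity, $z_0^*=8t/9+O(t^2)$.

Apply Lemma 4.2 on $I=[1-\delta,1+\delta]$, for a small rational $\delta<\min\{\varepsilon,1/10\}$. Call the $(-z_1)$-links *reference links*, and denote their price by $\pi(t)$. We choose $\delta$ and a constant $B$ so that all spare capacities exceed $7/8$ on $I$, and

$$\big|\pi(t)-1+\tfrac{16}{9}t\big|\le Bt^2\le\tfrac19|t|\qquad(|t|\le\delta).\tag{6.3}$$

*Step 2: the blocking network.* Take the linear network of Corollary 5.2 for these $\sigma,\delta,\varepsilon$. It has $W>1/\sigma$ on $[1+\delta,h-\varepsilon]$. By continuity, it has $W<1/\sigma$ for $|t|\le\delta'$, with some $0<\delta'\le\delta$. The networks of Steps 1 and 2 do not depend on the formula.

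*Step 3: the formula network.* Let the formula have $k$ variables. For $\theta\in[-1,1]$, put $\theta_1=\theta$ and $\theta_{j+1}=2|\theta_j|-1$. Give the $j$th Boolean variable the score $\theta_j$, and its negation the score $-\theta_j$. Define

$$\psi(\theta)=\min_{\text{clauses}}\big(\text{largest score in the clause}\big)-2^{-k-1}.$$

If every clause has a positive score, the signs of the $\theta_j$ give a satisfying assignment. So for an unsatisfiable formula, $\psi\le-2^{-k-1}$ everywhere.

Given a satisfying assignment, set $\theta_k=\pm\frac12$ and $\theta_j=\pm(1+\theta_{j+1})/2$, with the signs of that assignment. By backward induction, $\theta_j$ has distance at least $2^{j-k-1}$ from $\{-1,0,1\}$. Thus $\psi(\theta_1)\ge2^{-k-1}$.

Maxima and minima of two numbers are given by $(y+y'\pm|y-y'|)/2$. Hence $\psi$ is computed by a circuit of polynomial size with all values in $[-4,4]$. By (4.6), the weight $\beta$ of its input is at most $3$ raised to the number of gates. Choose $p$, polynomially bounded, with $2^p\ge\max\{\beta,4\}$. Then choose a rational $\rho>0$ of polynomial bit length with

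$$6\rho\le\delta',\qquad(36B+2)\rho<2^{-p-k-1}.\tag{6.4}$$

On $V=[-\rho,\rho]$, take the circuit that halves its input $p$ times and then evaluates the circuit for $\psi$ with its constants multiplied by $2^{-p}\rho$. Its output is $2^{-p}\rho\,\psi(v/\rho)$, and all its values lie in $[-\rho,\rho]$. Because of the halving gates, its input weight is

$$\beta_0\le2+2^{-p}\beta\le3.$$

Apply Lemmas 4.3 and 4.2 on $I$, with $\chi=0$ and a polynomially bounded $d$. Since $|\omega'(z)|\le|z|$ for $|z|\le\frac12$, we may take $G=3d\rho$. With $K=20d$ we have $G\beta_0/K<\rho/2$. As $\rho\le1/60$,

$$\sqrt{\frac{1+3\rho}{1+\rho}}>1+\frac\rho2,\qquad\sqrt{\frac{1-3\rho}{1-\rho}}<1-\frac\rho2.$$

So (4.7) forces $v_{1\pm3\rho}=\pm\rho$, and $v_{1+t}$ takes every value in $V$ as $t$ ranges over $[-3\rho,3\rho]$.

This network has polynomial size, and its spare capacities exceed $7/8$ on $I$. Its $(+z_n)$-links, which we call *result links*, have price $1+y(t)$, where

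$$y(t)=2^{-p}\rho\,\psi(v_{1+t}/\rho).$$

*Step 4: the probes.* Take the union of the three networks, and add three links of capacity $\sigma$. Add three *probe users*, each starting on its own new link and continuing on fresh links as follows.

| Probe | Further links on its route | $u_i$ |
|---|---|---|
| 1 | none | $\frac{16}{9}(1-4\rho)$ |
| 2 | two reference links | $\frac{34}{9}-8\rho$ |
| 3 | one reference link and one result link | $\frac{34}{9}$ |

Give every user the utility $u_iN\log(1+x_i/N)$. By (4.2), we can choose $N$ of polynomial bit length so that the equilibrium *without the probe users* has two properties. First, all the strict inequalities for spare capacities in Steps 1–3 remain true. Second, on $I$, the prices of the reference and result links differ from $\pi(t)$ and $1+y(t)$ by at most $\rho^2$.

A new link has spare capacity at least $\sigma$ only if its probe is idle. The marginal utility at zero rate is $u_i$, and the equilibrium is unique. Therefore $\kappa$ is safe exactly when the equilibrium without the probe users has all $s_l\ge\sigma$, and has $q_i\ge u_i$ on each of the three probe routes.

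In that equilibrium each new link has price $\frac{16}{9}(1+t)$. The three conditions are then as follows.

1. The condition for probe 1 is $t\ge-4\rho$.
2. For $|t|\le\delta$, by (6.3), the price of route 2 differs from $\frac{34}{9}-\frac{16}{9}t$ by at most $\frac29|t|+2\rho^2$. Its condition thus holds for $|t|\le3\rho$, and fails for $6\rho\le t\le\delta$.
3. For $|t|\le6\rho$, the price of route 3 differs from $\frac{34}{9}+y(t)$ by at most $(36B+2)\rho^2$. By (6.4), this is less than $2^{-p-k-1}\rho$.

Suppose the formula is satisfiable. Then $y(t)\ge2^{-p-k-1}\rho$ for some $|t|\le3\rho$. All three conditions hold there, and all spare capacities are at least $\sigma$. Hence $\kappa^*\le1+3\rho\le1+\varepsilon$.

Suppose it is unsatisfiable. Probe 1 excludes $t<-4\rho$. Probe 3 excludes $|t|\le6\rho$, because $y(t)\le-2^{-p-k-1}\rho$. Probe 2 excludes $6\rho\le t\le\delta$, and the blocking network excludes $1+\delta\le\kappa\le h-\varepsilon$. Hence $\kappa^*>h-\varepsilon$.

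Finally, divide all capacities and $\sigma$ by $N$, and multiply all $u_i$ by $N^2$. By Lemma 4.1, this gives an instance of (2.1) of polynomial size with the same safe levels. □

**Remark 6.3.** The reduction uses numbers of exponential magnitude, and three links whose capacity equals the requirement. The exactness of the requirement matters: by Section 6.1, a relaxed requirement can be met at a level no higher than $\kappa^*$ with few evaluations of $W$. The oscillations of Theorem 5.3, in contrast, have a fixed relative size.

## 7 Conclusion

In the ad hoc congestion control game of [1], a higher price level is guaranteed not to worsen the most congested link if all routes have at most two links, or if the level is raised by at least the factor $h$. For $h\ge3$, this factor is sharp both as a safety margin and as an approximation threshold. Within a price range of that ratio, every continuous delay curve satisfying (5.1) can be approximated.

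Two questions remain open. We have not characterized the delay curves on price intervals of ratio greater than $h$, where (5.1) is sufficient but no longer necessary. Our constructions also use unequal capacities and preferences, and it would be useful to know how much of this behavior remains when all links and all users are identical.
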